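# Which Batch Sizes Let the Attacker Learn? A Periodicity Law for Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the FedPAC framework of Zhang et al. (2023), a semi-honest server sees the labels and the averaged gradient of a client's $m$ examples, and tries to PAC-learn the client's concept. Its cost is measured by a sample complexity, which suggests a threshold in $m$. Which sets of batch sizes can actually be safe? We answer this question for two candidate concepts. Call a set $S$ of positive integers *closed* if it contains every $m$ for which one can walk from $0$ to $m$ inside $\{0,\dots,m\}$, using forward and backward steps with lengths in $S$. We prove that the attacker's advantage can be made arbitrarily close to $0$ on $S$, and to $1$ off $S$, if and only if $S$ is closed. For example, safety at sizes 5 and 7 forces safety at size 9, but is compatible with almost certain learning at size 8. The constructions use a quadratic loss, no distortion, and a per-example gradient that is an isometry of the input. The proof uses the Fine–Wilf theorem on periodic words to reduce the problem to secure computation with an honest majority.

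**Keywords:** Federated learning, PAC learning, Batch size, Convolution powers, Periods of words

## 1 Introduction

A client in federated learning (FL) uploads a gradient averaged over its examples. The number of examples is one of the few privacy parameters that every client controls. FedPAC (Zhang et al., 2023) makes this number the common unit for the costs of protection and attack. Its attacker first reconstructs a dataset from the gradient (Phase 1) and then trains a classifier on the reconstruction (Phase 2).

The two phases pull in opposite directions. The FedPAC bound on Phase 1 leakage improves as the batch grows, while its guarantee against Phase 2 needs a small batch. An ordinary learner can discard examples, so more data never hurts it, and its sample complexity is a threshold. The server cannot remove an example from a sum. It cannot add one either, because it does not know how to label it. The object to study is therefore the set

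$$
\{m:\ \text{the gradient of } m \text{ examples reveals almost nothing about the concept}\}. \tag{1}
$$

To our knowledge, the possible shapes of this set have not been studied. Our contributions are the following.

- We prove an inequality that transfers safety between batch sizes for every loss (Theorem 4.1). It forces the set (1) to be closed.
- We prove that there is no other constraint. Every batch size outside the closure of $S$ can be exposed while all of $S$ stays safe (Theorem 5.1). Every closed set occurs, uniformly over all batch sizes (Theorem 5.2).
- We show that approximate safety and perfect safety obey different laws. Separating them at safety level $\eta$ takes $\Theta(\log(1/\eta))$ bits per upload (Theorem 5.3).

Section 2 gives the model and Section 3 reviews earlier work. Sections 4 and 5 state the results, and Section 6 discusses their consequences. All proofs are in the appendices.

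## 2 Preliminary

### 2.1 Learning scenario setting

Write $\mathbb N=\{1,2,\dots\}$ and $[m]=\{1,\dots,m\}$. We follow one client. An *instance* consists of a feature distribution $P$, two concepts $c_0,c_1$ with values in a finite label set, a loss $\mathcal L$, a parameter $\theta$, and noise levels $0\le\sigma_1\le\sigma_2\le\cdots$.

The client has a secret bit $b$. It draws $X_1,\dots,X_m$ independently from $P$, sets $Y_i=c_b(X_i)$, and uploads

$$
\widetilde g=\frac1m\sum_{i=1}^m\nabla_\theta\mathcal L(\theta,X_i,Y_i)+\delta,
\qquad m\delta\sim\mathcal N(0,\sigma_m^2I). \tag{2}
$$

The distortion $\delta$ is independent of the data. This covers no distortion, fixed noise on the sum, and fixed noise on the average.

### 2.2 Threat model

The server knows the instance and $m$, but not $b$. As in FedPAC, its *view* is $(\widetilde g,Y_1,\dots,Y_m)$. An attacker is any randomized map from views to classifiers $h$, and its risk is $\Pr_{X\sim P}[h(X)\neq c_b(X)]$.

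**Definition 2.1 (Advantage).** $\mathrm{Adv}(m)$ is the total variation distance between the laws of the view under $b=0$ and $b=1$.

The advantage governs PAC learnability.

**Proposition 2.1 (Advantage and Learnability).** *Suppose that the labels are $\pm1$ and $c_1=-c_0$.*

1. *There is an attacker that reconstructs a batch, fits a concept to it, and outputs $c_b$ exactly with probability at least $\mathrm{Adv}(m)$, for each $b$.*
2. *For every attacker there is a $b$ for which its risk is below $1/2$ with probability at most $(1+\mathrm{Adv}(m))/2$.*

**Definition 2.2 (Attainable Safe Set).** A set $S\subseteq\mathbb N$ is *attainable* if, for every $\eta>0$, some instance satisfies

$$
\mathrm{Adv}(m)\le\eta\ \text{ for all } m\in S,
\qquad
\mathrm{Adv}(m)\ge1-\eta\ \text{ for all } m\notin S. \tag{3}
$$

### 2.3 Main Results

1. **Q:** If some batch sizes are safe, which others must be?

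   **A:** Those reached by a walk whose step lengths are safe and which never leaves the interval between $0$ and its target. See Theorem 4.1.

2. **Q:** Can the attacker learn at all the remaining sizes?

   **A:** Yes, at all of them in a single instance. See Theorems 5.1 and 5.2.

3. **Q:** Does it matter that safety is approximate?

   **A:** Yes. Perfect safety passes to the greatest common divisor of the safe sizes, but exponentially small advantage does not. See Theorem 5.3.

## 3 Related Work

### 3.1 Batch size and leakage

Zhu et al. (2019) showed that examples can be reconstructed from gradients. Zhang et al. (2023) bound the reconstruction leakage under a two-sided Lipschitz assumption. Building on Diochnos et al. (2019), they also give a necessary sample size for the Phase 2 attacker under adversarial risk. Zhang et al. (2024) give a batch size beyond which reconstruction is locally non-unique, and note that their results do not establish monotonicity of the leakage. Elkordy et al. (2023) bound the information that an aggregate carries about one participant.

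Our attacker seeks a property shared by the whole batch. Attacks on properties of the training data appear in Melis et al. (2019). Li et al. (2024) observe experimentally that larger batches can help such attacks. Abbe et al. (2021) show that batch size and precision determine whether gradient descent has the power of PAC learning or of statistical queries. None of these works describes the set (1).

### 3.2 Convolution powers and additive encodings

Distinct distributions can have the same convolution square (Feller, 1971, §XV.2a). The closest work on approximate equality concerns *additive randomized encodings*, in which a sum of random encodings reveals only a prescribed function of the inputs. Halevi et al. (2023) introduced them and gave a statistically secure encoding of a capped sum. Bitansky et al. (2025) obtained statistical security for all functions.

That guarantee concerns the sum of all the encodings. We must also control partial sums of several prescribed sizes. This is a form of what Halevi et al. call robustness, and we know of no general statistical construction for it.

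Modular and capped sums suggest safe sets of the form $q\mathbb N\cup\{s:s>t\}$, and their intersections. Every such set that contains 5 and 7 also contains 8, so these patterns miss the example in the abstract.

### 3.3 Periodic words and secure computation

Fine and Wilf (1965) proved that a long enough word with two periods has their greatest common divisor as a period. Guibas and Odlyzko (1981) characterized the period sets of words, and Tijdeman and Zamboni (2003) studied extremal words with several periods. Our walks come from the usual graph in this theory.

Our construction uses the protocol of Maurer (2006), a simple form of honest-majority secure computation (Ben-Or et al., 1988). We add cancelling masks, as in secure aggregation (Bonawitz et al., 2017). Halevi et al. (2018) study protocols that give full privacy against small coalitions and weaker privacy against large ones. The idea of using an imagined protocol through its local views is due to Ishai et al. (2007). Our new step turns such a protocol into two distributions with prescribed convolution powers.

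## 4 On the Transfer of Safety between Batch Sizes

**Definition 4.1 (Closure).** For $S\subseteq\mathbb N$, let $\mathcal G_m(S)$ be the graph on $\{0,\dots,m\}$ that joins $i$ and $j$ when $|i-j|\in S$. Put

$$
\mathrm{cl}(S)=\{m\in\mathbb N:\ 0\text{ and }m\text{ are connected in }\mathcal G_m(S)\}.
$$

The set $S$ is *closed* if $\mathrm{cl}(S)=S$.

Equivalently, $m\in\mathrm{cl}(S)$ if every word $w_0\cdots w_m$ that has all elements of $S$ as periods satisfies $w_0=w_m$. Closed sets are closed under addition. The set $\mathrm{cl}(S)$ is itself closed, because a step with length in $\mathrm{cl}(S)$ can be replaced by a translated walk between its endpoints.

**Theorem 4.1 (Upper Bound for the Advantage).** *For every instance and every sequence of distinct points $0=j_0,j_1,\dots,j_r=m$ in $\{0,\dots,m\}$,*

$$
\mathrm{Adv}(m)\le\sum_{l=1}^r\mathrm{Adv}(|j_l-j_{l-1}|). \tag{4}
$$

*In particular, $\mathrm{Adv}(m)\le m\sup_{s\in S}\mathrm{Adv}(s)$ whenever $m\in\mathrm{cl}(S)$.*

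**Remark:** Backward steps make (4) stronger than subadditivity. The walk $0,7,2,9$ gives

$$
\mathrm{Adv}(9)\le2\,\mathrm{Adv}(7)+\mathrm{Adv}(5),
$$

although 9 is not a sum of fives and sevens. There is no such walk for 8, since the word $010100101$ has periods 5 and 7 and different end letters. In full, $\mathrm{cl}(\{5,7\})=\{5,7\}\cup\{m:m\ge9\}$.

## 5 On the Batch Sizes at Which the Attacker Can Learn

For distributions $\mu_0,\mu_1$ on an abelian group, write

$$
\mathrm{TV}_s(\mu_0,\mu_1)=\tfrac12\|\mu_0^{*s}-\mu_1^{*s}\|_1 .
$$

This is the advantage of an observer who sees the sum of $s$ independent draws. We omit the arguments when they are clear.

### 5.1 Exposing One Batch Size

The following theorem is the main technical result.

**Theorem 5.1 (Exposure outside the Closure).** *Let $S\subseteq\mathbb N$, $m\notin\mathrm{cl}(S)$, and $\eta,\gamma\in(0,1/2]$. There are distributions $\mu_0,\mu_1$ on $\mathbb F_2^B$ such that*

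$$
\mathrm{TV}_m\ge1-\gamma,
\qquad
\mathrm{TV}_s\le\eta\ \text{ for all } s\in S\text{ and all } s>m .
$$

*Here $B=O(\log(1/\eta))$, with a constant depending only on $m$ and $\gamma$. For $m=1$, the two supports are disjoint.*

The proof has three steps.

- We take a word whose periods include $S$ and whose end letters differ. Each period is either a multiple of the least period or larger than $m/2$.
- We let $m$ imagined parties, each holding a bit, compute the letter indexed by the sum of their bits. Masks protect sets of parties whose size is a period of the first kind. Sets whose size is a period of the second kind are majorities, so secure computation protects them.
- We encode each party's local view by a product of signed measures whose convolution squares almost vanish. Convolution then discards inconsistent views and forgets the messages exchanged among the parties that are present.

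The parties exist only in the proof. The resulting examples are independent and identically distributed.

### 5.2 Characterization of the Safe Sets

For $x=(u,v)\in\mathbb R^n\times\mathbb R^n$, let $\psi(x,+1)=(u,v)$ and $\psi(x,-1)=(v,u)$. Consider the loss

$$
\mathcal L(\theta,x,y)=\tfrac12\|\theta-\psi(x,y)\|^2 . \tag{5}
$$

An example is a pair of items, the label says which item comes first, and the model estimates the mean of the ordered pair. For fixed $\theta$ and $y$, the gradient is an isometry of $x$. Thus the two-sided Lipschitz assumption of FedPAC holds with $c_a=c_b=1$.

**Theorem 5.2 (Characterization of the Safe Sets).** *A set $S\subseteq\mathbb N$ is attainable if and only if it is closed. For every closed $S\ne\mathbb N$, the instances in (3) can be chosen with the loss (5), no distortion, a finitely supported $P$, and $c_1=-c_0$.*

**Remark:** In these instances one raw labelled example determines the concept. Also, the gradient of a batch at one parameter determines its gradient at every parameter. The conclusion therefore holds for an entire training run on that batch, even if the server chooses the parameters adaptively.

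### 5.3 On the Price in Bits

Suppose that uploads are added in a finite abelian group $G$, as in secure aggregation. The proof of the next theorem shows that $\mathrm{TV}_s=0$ on $S$ forces $\mathrm{TV}_m=0$ for every multiple $m$ of $\gcd S$. For instance, perfect safety at 5 and 7 gives perfect safety at every size. The theorem measures how large $G$ must be for approximate safety to behave differently.

**Theorem 5.3 (Tight Bound for the Upload Length).** *Fix a finite nonempty $S$ and a multiple $m$ of $\gcd S$ with $m\notin\mathrm{cl}(S)$. Consider finite abelian groups $G$ that carry two distributions with $\mathrm{TV}_m\ge1/2$ and $\mathrm{TV}_s\le\eta$ for all $s\in S$. As $\eta\to0$, the least possible value of $\log_2|G|$ is $\Theta(\log(1/\eta))$.*

## 6 Discussions

**Implications on Auditing against the Phase 2 Attacker.** Suppose that a protector has verified small advantage at the sizes in $S$ and knows nothing else about the instance. By Theorems 4.1 and 5.2, this certifies exactly the sizes in $\mathrm{cl}(S)$, with the loss factor in (4). Testing $32,64,128,\dots$ certifies only multiples of 32. Two consecutive sizes do much better.

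**Corollary 6.1 (Two Consecutive Sizes).** *For all $n,r\ge1$,*

$$
\mathrm{Adv}(n+r)\le r\,\mathrm{Adv}(n+1)+(r-1)\,\mathrm{Adv}(n).
$$

*If $n\ge2$ and $S\subseteq\{n,n+1,\dots\}$, then $\mathrm{cl}(S)$ contains every $m\ge n$ if and only if $n,n+1\in S$.*

**Implications on the Two Phases.** An attacker that knows $b$ can add a fresh example to an undistorted sum. Its best expected error in reconstructing a given record is therefore nondecreasing in $m$. This supports the usual advice to use large batches against Phase 1. Theorem 5.2 shows that the advice does not extend to Phase 2. It does not contradict the FedPAC lower bound, which is only a necessary condition and has additional assumptions.

**Limitations.** Our distributions are artificial, and the constants in Theorem 5.1 grow very quickly with $m$. The results determine which general inferences about batch size are valid, and do not predict behaviour on natural data. Also, when $S$ is nonempty, the two concepts in Theorem 5.2 have the same optimal parameter, since otherwise all large batches would separate them. The secret is thus information that the training task does not need.

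## 7 Conclusion and Future Work

For an attacker that sees an averaged gradient, learnability need not have a threshold in the sample size. With two concepts, the attainable safe sets are exactly the closed sets.

We leave two questions open. The first is to describe, for three or more concepts, which pairs can be indistinguishable at each size. The second is to describe the attainable advantages strictly between 0 and 1, where further constraints appear. For example, without distortion, the identity $4(x^3-y^3)=(x-y)^3+3(x+y)(x^2-y^2)$ gives $\mathrm{Adv}(3)\le\mathrm{Adv}(1)^3+\frac32\mathrm{Adv}(2)$.

## Appendix A. Notations

| Notation | Meaning |
|---|---|
| $m,s$ | batch sizes |
| $\mathrm{Adv}(m)$ | total variation distance between the two views |
| $\mathrm{TV}_s$ | total variation distance between $s$-fold convolutions |
| $\mathrm{cl}(S)$ | closure of $S$ |
| $w$, $a$ | a binary word and its least period |
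| $T$, $C$ | a set of imagined parties and its complement |
| $H_\nu$ | the parties that hear message $\nu$ |

## Appendix B. Analysis for Proposition 2.1 and Theorem 4.1

**Proof of Proposition 2.1.** Let $p_0,p_1$ be the densities of the view with respect to a common measure. In Phase 1, draw a labelled batch from its conditional law given the view, under a uniform prior on $b$. Exactly one of the two concepts fits this batch. Output it in Phase 2. For either value of $b$, the error probability is

$$
\int\frac{p_0p_1}{p_0+p_1}\le\int\min(p_0,p_1)=1-\mathrm{Adv}(m).
$$

For the second claim, the risks of any $\pm1$-valued classifier under $c_0$ and $c_1$ sum to 1. Hence the events $E_b=\{\text{the risk under }c_b\text{ is below }1/2\}$ are disjoint. It follows that $\Pr_0[E_0]+\Pr_1[E_1]\le1+\mathrm{Adv}(m)$. ∎

**Proof of Theorem 4.1.** Let $\mu_b$ be the joint law of one example's gradient and the indicator vector of its label. Let $\nu_m$ be the law of $m\delta$, padded with zeros in the label coordinates.

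The pair consisting of $m\widetilde g$ and the label counts has law $\nu_m*\mu_b^{*m}$. Given this pair, the order of the labels is uniform under both concepts, by exchangeability. So $\mathrm{Adv}(m)$ is the total variation distance between $\nu_m*\mu_0^{*m}$ and $\nu_m*\mu_1^{*m}$.

Define $h_j=\nu_m*\mu_0^{*(m-j)}*\mu_1^{*j}$ for $0\le j\le m$, and let $j+s\le m$. Since $\sigma_s\le\sigma_m$, we can write $\nu_m=\nu_s*\nu'$ for a probability measure $\nu'$. With $\rho=\nu'*\mu_0^{*(m-j-s)}*\mu_1^{*j}$,

$$
h_j=\rho*\nu_s*\mu_0^{*s},
\qquad
h_{j+s}=\rho*\nu_s*\mu_1^{*s}.
$$

Convolution with $\rho$ does not increase total variation, so $h_j$ and $h_{j+s}$ are within $\mathrm{Adv}(s)$ of each other. The triangle inequality gives (4). The last claim holds because a simple path in $\mathcal G_m(S)$ has at most $m$ edges. ∎

The same argument proves (4) for $\mathrm{TV}_s$ on any abelian group.

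## Appendix C. Analysis for Theorem 5.1

Until Section C.4, assume that $m\ge2$ and $m\notin\mathrm{cl}(S)$.

### C.1 The word

For $0\le j\le m$, set $w_j=1$ if $j$ is connected to $m$ in $\mathcal G_m(S)$, and $w_j=0$ otherwise. Then $w_0=0$ and $w_m=1$.

Call $s\in[m+1]$ a *period* if $w_j=w_{j+s}$ for all $0\le j\le m-s$. Every element of $S\cap[m]$ is a period, and $m$ is not. Let $a$ be the least period. Then $a\ge2$, and $w_j$ depends only on $j \bmod a$.

The next lemma is the weak form of the Fine–Wilf theorem.

**Lemma C.1.** *There is an integer $k\ge0$ with $k<a$ and $2k<m$ such that every period $s\le m$ is divisible by $a$ or satisfies $m-s\le k$.*

**Proof.** If every period $s\le m$ is divisible by $a$, take $k=0$. Otherwise let $s_0>a$ be the least period that is not.

Suppose that $a+s_0\le m+1$, and let $0\le j\le m-(s_0-a)$. If $j\ge a$, then $w_j=w_{j-a}=w_{j-a+s_0}$. If $j<a$, then $j+s_0\le m$, so $w_j=w_{j+s_0}=w_{j+s_0-a}$. Thus $s_0-a$ is a period, contrary to the choice of $s_0$.

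Hence $k=m-s_0$ satisfies $k<a<s_0$, and $2k<k+s_0=m$. ∎

### C.2 The imagined protocol

Parties $1,\dots,m$ hold bits $x_1,\dots,x_m$. Write $|x|$ for their sum. Each message $\nu$ has a fixed sender and is heard by a fixed set $H_\nu$, which includes the sender.

To *deal* a bit $z$, a party chooses bits $z_A$, indexed by the $k$-subsets $A\subseteq[m]$, uniformly subject to $\sum_Az_A=z$ in $\mathbb F_2$. It sends each share $z_A$, as one message, to the parties outside $A$.

1. **Masking.** For each $a$-subset $H\subseteq[m]$, its least member sends a uniform $r_H\in\mathbb Z_a$ to $H$. Party $i$ sets $x_i'=x_i+\sum_{H\ni i}r_H$ in $\mathbb Z_a$. Each mask is added $a$ times, so $\sum_ix_i'\equiv|x|\pmod a$.

2. **Computing** (Maurer, 2006). Fix an arithmetic circuit over $\mathbb F_2$ that computes $w_{|x|}$ from the binary digits of $x_1',\dots,x_m'$. Each party deals the digits of its $x_i'$. Constants are placed in one fixed share, and additions are done share by share. To multiply $z$ and $z'$, for each pair $(A,A')$ a fixed party outside $A\cup A'$ deals $z_Az'_{A'}$, and the resulting sharings are added. Such a party exists because $2k<m$.

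3. **Opening.** For each $A$, a fixed party outside $A$ sends share $A$ of the output to everyone.

At every wire, share $A$ is a fixed affine function of the dealt messages with index $A$. It is therefore known to every party outside $A$, as steps 2 and 3 require. The opened shares sum to $w_{|x|}$. Since $a>k$ and $m-k>k$,

$$
|H_\nu|>k\quad\text{for every message }\nu. \tag{6}
$$

**Lemma C.2.** *If $|C|\le k$, the joint law of the messages heard by members of $C$ depends only on $(x_j)_{j\in C}$ and $w_{|x|}$.*

**Proof.** Choose a $k$-set $A_0\supseteq C$. No member of $C$ hears a share with index $A_0$ dealt by a party outside $C$. We generate all the other messages, in order, from $(x_j)_{j\in C}$ and $w_{|x|}$.

The masks are uniform. When a party outside $C$ deals, its shares with $A\ne A_0$ are uniform and independent of the past. A member of $C$ deals using its own input and messages already generated. The opened shares with $A\neq A_0$ are functions of messages already generated. The remaining opened share is determined by these and by $w_{|x|}$. ∎

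A *local view* $\tau$ of party $i$ assigns a value to every message that $i$ hears. Let $p_{i,b}(\tau)$ be the probability that party $i$, with input $b$ and incoming messages as in $\tau$, sends the outgoing messages in $\tau$. We multiply this probability by the indicator that the opened shares in $\tau$ sum to 1. By the chain rule, the probability of obtaining a given full transcript and output 1 is $\prod_ip_{i,x_i}(\tau_i)$, where the $\tau_i$ are its local views. Call $\tau$ *valid* if $p_{i,0}(\tau)+p_{i,1}(\tau)>0$.

For $T\subseteq[m]$, put $C=[m]\setminus T$. A message is *internal* if $H_\nu\subseteq T$, and *crossing* if $H_\nu$ meets both $T$ and $C$. For an assignment $\xi$ of the crossing messages, define

$$
Z_{T,b}(\xi)=\sum_\zeta\ \prod_{i\in T}p_{i,b}\big((\xi,\zeta)|_i\big).
$$

Here $\zeta$ ranges over assignments of the internal messages, and $|_i$ denotes restriction to the messages heard by $i$. If $|C|\le k$, then (6) shows that the crossing messages are exactly those heard by some member of $C$. In that case $\xi|_j$ is a complete local view for each $j\in C$.

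**Lemma C.3.**

1. *If $a$ divides $|T|$, then $Z_{T,0}=Z_{T,1}$.*
2. *If $|T|$ is a period, $1\le|C|\le k$, and $\xi|_j$ is valid for every $j\in C$, then $Z_{T,0}(\xi)=Z_{T,1}(\xi)$.*
3. *$Z_{[m],0}=0$ and $Z_{[m],1}=1$.*

**Proof.** (1) Partition $T$ into $a$-sets. Their masks are internal. Increasing each of these masks by 1 permutes the assignments $\zeta$. For every $i\in T$, it has the same effect on $x_i'$ as changing $x_i$ from 0 to 1. The weight $p_{i,b}$ depends on $b$ and the masks only through $x_i'$.

(2) For each $j\in C$, choose $x_j$ with $p_{j,x_j}(\xi|_j)>0$, and let $u=\sum_{j\in C}x_j$. Give every party in $T$ the input $b$. The probability that $C$ hears $\xi$ and the output is 1 equals

$$
Z_{T,b}(\xi)\prod_{j\in C}p_{j,x_j}(\xi|_j).
$$

The outputs for $b=0$ and $b=1$ are $w_u$ and $w_{u+|T|}$, which are equal. By Lemma C.2, the displayed probability does not depend on $b$. Divide by the positive product.

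(3) $Z_{[m],b}$ is the probability of output 1 when all inputs equal $b$. This is $w_0$ for $b=0$ and $w_m$ for $b=1$. ∎

### C.3 From the protocol to polynomials

**Lemma C.4.** *There are polynomials $f_0,f_1\in\mathbb R[e_1,\dots,e_N]$ with nonnegative coefficients and a constant $c>0$ such that, modulo the ideal $I=(e_1^2,\dots,e_N^2)$,*

$$
f_0^s\equiv f_1^s\ \text{ for every period }s\le m,
\qquad
f_1^m-f_0^m\equiv c\,e_1\cdots e_N,
\qquad
f_0^{m+1}\equiv f_1^{m+1}\equiv0 .
$$

**Proof.** A *tag of order $L$* is a sum $t$ of $L-1$ variables that appear in no other tag. Modulo $I$, we have $t^L\equiv0$, and $t^{L-1}$ is $(L-1)!$ times the product of those variables. Every variable below belongs to a tag.

For each valid local view $\tau$ of each party $i$, we define a product of tags $M_i(\tau)$. There are three kinds of tags, and all unspecified exponents are zero.

- **Party tags.** Each party has a tag of order 2, which it uses with exponent 1.

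- **Agreement tags.** There is a tag of order 2 for each message $\nu$, each ordered pair of distinct parties $i,i'\in H_\nu$, and each possible value $\alpha$ of $\nu$. Party $i$ uses exponent $\mathbf 1[\tau_\nu=\alpha]$. Party $i'$ uses exponent $\mathbf 1[\tau_\nu\neq\alpha]$.

- **Validity tags.** Let $L_j\ge2$ be the number of messages heard by party $j$. There is a tag of order $L_j$ for each invalid local view $\kappa$ of $j$ and each map $\iota$ that assigns to every message $\nu$ heard by $j$ a party $\iota(\nu)\in H_\nu\setminus\{j\}$. A party $i\ne j$ uses exponent $\#\{\nu:\iota(\nu)=i,\ \tau_\nu=\kappa_\nu\}$. Party $j$ uses exponent $\#\{\nu:\tau_\nu\neq\kappa_\nu\}-1$. This is nonnegative, because its view $\tau$ is valid and $\kappa$ is not.

Define

$$
f_b=\sum_{i=1}^m\ \sum_{\tau\text{ valid}}p_{i,b}(\tau)\,M_i(\tau).
$$

Expand $f_b^s$ modulo $I$. The party tags remove every term that uses a party twice. In particular, $f_b^{m+1}\equiv0$. The agreement tags remove every term in which two parties give different values to one message. Each remaining term comes from an $s$-set $T$ and a single assignment $(\xi,\zeta)$ of its crossing and internal messages.

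The product of tags in such a term does not depend on $\zeta$. Indeed, whenever a message affects the exponent of a tag, it does so through two parties that hear it. One contributes the indicator of an equality, and the other contributes the indicator of its negation. For an internal message both parties lie in $T$, so their contributions sum to 1.

Write $M_T(\xi)$ for this product, and set it to zero if no $\zeta$ makes all the views in $T$ valid. Then

$$
f_b^s\equiv s!\sum_{|T|=s}\ \sum_\xi Z_{T,b}(\xi)\,M_T(\xi). \tag{7}
$$

Let $s\le m$ be a period. If $a$ divides $s$, Lemma C.3(1) shows that (7) does not depend on $b$.

Otherwise $1\le|C|\le k$ by Lemma C.1. Suppose that $\kappa=\xi|_j$ is invalid for some $j\in C$. By (6), we can choose $\iota(\nu)\in H_\nu\cap T$ for every message heard by $j$. The validity tag of $(j,\kappa,\iota)$ then has exponent $L_j$, so $M_T(\xi)\equiv0$. For every other $\xi$, Lemma C.3(2) applies. Again (7) does not depend on $b$.

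Finally, let $s=m$. All messages are internal, and each tag has exponent exactly one less than its order. So $M_{[m]}$ is congruent to a positive multiple of $e_1\cdots e_N$. Lemma C.3(3) completes the proof. ∎

### C.4 From polynomials to distributions

**Lemma C.5.** *Let $\varphi_0,\varphi_1$ be real functions on a finite abelian group $G$, and let $\pi$ be a distribution with $|\varphi_b|\le\pi$ for both $b$. Then*

$$
\mu_b(x,z)=\tfrac12\big(\pi(x)+(-1)^z\varphi_b(x)\big)
$$

*defines distributions on $G\times\mathbb F_2$ with $\mathrm{TV}_s=\frac12\|\varphi_0^{*s}-\varphi_1^{*s}\|_1$ for all $s$.*

**Proof.** Each $\mu_b$ is nonnegative and has total mass 1. In a convolution, the mixed terms cancel on summing over $z$. Hence $\mu_b^{*s}(x,z)=\frac12\big(\pi^{*s}(x)+(-1)^z\varphi_b^{*s}(x)\big)$, and the formula follows. ∎

**Proof of Theorem 5.1.** On $\mathbb F_2^r\times\mathbb F_2^r$, take the normalized bent function (Rothaus, 1976)

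$$
\beta(u,v)=4^{-r}(-1)^{u\cdot v}.
$$

Then $\|\beta\|_1=1$, and

$$
(\beta*\beta)(u,v)=16^{-r}(-1)^{u\cdot v}\sum_{x,y}(-1)^{x\cdot v+u\cdot y}=4^{-r}\,\mathbf 1[u=v=0]. \tag{8}
$$

*The case $m=1$.* Here $1\notin S$. Apply Lemma C.5 with $\pi$ uniform and $\varphi_b=(-1)^b\beta$. The two supports are disjoint, and (8) gives $\mathrm{TV}_s\le4^{-r}$ for all $s\ge2$. Choose the least $r$ with $4^{-r}\le\eta$.

*The case $m\ge2$.* Scale the polynomials of Lemma C.4 by a common factor so that the coefficients of $f_0+f_1$ sum to 1. Keep the name $c$ for the rescaled constant. Both $c$ and $N$ depend only on the word $w$.

Let $G=(\mathbb F_2^{2r})^N$. Substitute for $e_l$ the copy of $\beta$ supported on the $l$-th factor of $G$, and interpret multiplication as convolution. The image of every monomial has $\ell_1$ norm at most 1. By (8), the image of a monomial in $I$ has norm at most $4^{-r}$. The image of $e_1\cdots e_N$ has norm exactly 1.

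Let $\varphi_b$ be the image of $f_b$. Since $\|\varphi_0\|_1+\|\varphi_1\|_1\le1$, some distribution $\pi$ dominates both $|\varphi_b|$, and Lemma C.5 applies.

The absolute values of the coefficients of $f_1^s-f_0^s$ sum to at most 1. This polynomial lies in $I$ when $s\in S$ or $s>m$, and then so does each of its monomials. Therefore

$$
\mathrm{TV}_s\le4^{-r}\quad(s\in S\text{ or }s>m),
\qquad
\mathrm{TV}_m\ge\tfrac12(c-4^{-r}).
$$

Assume that $4^{-r}\le c/2$, so that $\mathrm{TV}_m\ge c/4$. Replace each $\mu_b$ by its $R$-fold product. Convolution acts on each factor separately, so the first bound becomes $R4^{-r}$.

At size $m$, some event in one factor has probabilities differing by at least $c/4$ under the two values of $b$. Compare its frequency over the $R$ factors with the midpoint of these probabilities. Hoeffding's inequality gives $\mathrm{TV}_m\ge1-2e^{-Rc^2/32}$.

Choose $R=\lceil32c^{-2}\ln(2/\gamma)\rceil$, and then the least $r$ with $4^{-r}\le\min(c/2,\eta/R)$. The number of bits is $B=R(2rN+1)=O(\log(1/\eta))$. There are finitely many words $w$ for each $m$, so the constant depends only on $m$ and $\gamma$. ∎

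## Appendix D. Analysis for Theorem 5.2

Gradients are added over the reals. The following lemma removes the modular arithmetic, with an error that is uniform in the batch size.

**Lemma D.1.** *Let $\mu_0,\mu_1$ be distributions on $\prod_{l=1}^n\mathbb Z_{q_l}$, and let $\varepsilon>0$. There are finitely supported distributions $\widetilde\mu_0,\widetilde\mu_1$ on $\mathbb Z^n$ that reduce to $\mu_0,\mu_1$ modulo the $q_l$ and satisfy, for all $s$,*

$$
\mathrm{TV}_s(\mu_0,\mu_1)\le\mathrm{TV}_s(\widetilde\mu_0,\widetilde\mu_1)\le\mathrm{TV}_s(\mu_0,\mu_1)+\varepsilon .
$$

**Proof.** First consider one modulus $q\ge2$, and let $L\ge4q+3$. Let $\lambda$ be the law of a sum of $L$ independent uniform elements of $\{0,\dots,q-1\}$. Each residue modulo $q$ has probability $1/q$ under $\lambda$. Let $\Lambda_z$ be $\lambda$ conditioned on the residue $z$. With $\omega=e^{2\pi i/q}$ and $\lambda_h(x)=\omega^{hx}\lambda(x)$,

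$$
\Lambda_z=\sum_{h=0}^{q-1}\omega^{-hz}\lambda_h .
$$

Expand $\Lambda_{z_1}*\cdots*\Lambda_{z_s}$. The terms that use the same $h$ in all factors sum to $\lambda^{*s}$ conditioned on the residue $z_1+\dots+z_s$. We bound the other terms, which occur only for $s\ge2$.

The Fourier transform of $\lambda_h$ is $D_h(t)^L$, where $D_h(t)=q^{-1}\sum_{x=0}^{q-1}\omega^{hx}e^{ixt}$. Parseval's identity on $\mathbb Z_q$ gives $\sum_h|D_h(t)|^2=1$.

Consider a term that uses each $h$ exactly $j_h$ times, and let $Q$ be the multinomial coefficient $s!/\prod_hj_h!$. The multinomial theorem gives $Q\prod_h|D_h(t)|^{2j_h}\le1$. So the Fourier transform of the term is bounded by $Q^{-L/2}$. Its support has at most $sLq$ points. By Cauchy–Schwarz and Parseval, its $\ell_1$ norm is at most $\sqrt{sLq}\,Q^{-L/2}$.

Each vector $(j_h)$ occurs in $Q$ terms, and $Q\ge s$ when at least two of the $j_h$ are positive. There are at most $(s+1)^q\le s^{2q}$ such vectors. The total norm of these terms is therefore at most

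$$
\sqrt{Lq}\;s^{2q+3/2-L/2}\le\sqrt{Lq}\;2^{2q+3/2-L/2}. \tag{9}
$$

This tends to zero as $L\to\infty$, uniformly in $s$ and in $z_1,\dots,z_s$.

To define $\widetilde\mu_b$, draw from $\mu_b$ and replace each coordinate $z$ independently by a draw from $\Lambda_z$, using that coordinate's modulus. For large $L$, (9) shows that $\widetilde\mu_b^{*s}$ is within $\varepsilon/2$ in total variation of the image of $\mu_b^{*s}$ under a Markov kernel that does not depend on $b$. This proves the upper bound. Reduction modulo the $q_l$ proves the lower bound. ∎

**Proof of Theorem 5.2.** Suppose that $S$ is attainable and $m\in\mathrm{cl}(S)\setminus S$. Theorem 4.1 gives $1-\eta\le m\eta$ for every $\eta>0$, which is impossible. Hence $S$ is closed.

The set $\mathbb N$ is attained by taking $c_0=c_1$. Let $S\ne\mathbb N$ be closed, so that $1\notin S$, and let $\eta\le1/2$. We first find distributions $\mu_0,\mu_1$ on some $\mathbb Z^n$, with finite and disjoint supports, such that

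$$
\mathrm{TV}_s\le\eta/2\quad(s\in S),
\qquad
\mathrm{TV}_s\ge1-\eta\quad(s\notin S). \tag{10}
$$

If $S$ is empty, take the point masses at 0 and 1.

Otherwise let $q=\gcd S$. Since $S$ is closed under addition, it contains all large multiples of $q$. Thus $E=\{1\}\cup(q\mathbb N\setminus S)$ is finite and disjoint from $\mathrm{cl}(S)$. For each $m\in E$, take the pair from Theorem 5.1 with $\mathrm{TV}_m\ge1-\eta$ and with $\mathrm{TV}_s\le\eta/(4|E|)$ on $S$. If $q>1$, also take the point masses at 0 and 1 in $\mathbb Z_q$. For this last pair, $\mathrm{TV}_s$ is 0 when $q$ divides $s$ and is 1 otherwise.

The product of these pairs has $\mathrm{TV}_s\le\eta/4$ on $S$ and $\mathrm{TV}_s\ge1-\eta$ off $S$. Its supports are disjoint because of the factor for $m=1$. Lemma D.1 with $\varepsilon=\eta/4$ gives (10), and it preserves disjointness of the supports.

Now draw independently $U\sim\mu_0$, $V\sim\mu_1$, and a uniform sign $J$. Let $P$ be the law of $X=\psi((U,V),J)$. Define $c_0(u,v)=+1$ if $u$ lies in the support of $\mu_0$, and $c_0(u,v)=-1$ otherwise. Then $c_0(X)=J$. Put $c_1=-c_0$.

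Under $c_0$ we have $\psi(X,Y)=(U,V)$, and under $c_1$ we have $\psi(X,Y)=(V,U)$. In both cases $Y$ is uniform and independent of $\psi(X,Y)$. The gradient of (5) is $\theta-\psi(X,Y)$. Hence, with no distortion, $\mathrm{Adv}(s)$ is the total variation distance between $\mu_0^{*s}\otimes\mu_1^{*s}$ and $\mu_1^{*s}\otimes\mu_0^{*s}$. This distance lies between $\mathrm{TV}_s$ and $2\,\mathrm{TV}_s$, so (10) implies (3). ∎

## Appendix E. Analysis for Theorem 5.3

**Proof.** The upper bound is Theorem 5.1 with $\gamma=1/2$.

For the lower bound, let $q=\gcd S$. Choose $M\ge1$ such that both $M$ and $M+q$ are sums of elements of $S$. By (4), both $\mathrm{TV}_M$ and $\mathrm{TV}_{M+q}$ are at most $(M+q)\eta$.

Fix a character of $G$. Let $x,y$ be the corresponding Fourier coefficients of the two distributions, named so that $|y|\le|x|\le1$. Then $|x^s-y^s|\le2\,\mathrm{TV}_s$ for all $s$. The identity

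$$
x^M(x^q-y^q)=(x^{M+q}-y^{M+q})-y^q(x^M-y^M)
$$

gives $|x|^M|x^q-y^q|\le4(M+q)\eta$. Since also $|x^q-y^q|\le2|x|$,

$$
|x^q-y^q|^{M+1}\le2^{M+2}(M+q)\,\eta .
$$

This holds for every character. By Cauchy–Schwarz and Parseval, $\mathrm{TV}_q\le C_S\sqrt{|G|}\,\eta^{1/(M+1)}$ for a constant $C_S$ depending only on $S$. Applying (4) again,

$$
\mathrm{TV}_m\le\frac mq\,C_S\sqrt{|G|}\,\eta^{1/(M+1)} .
$$

For $\eta=0$, this proves the claim about perfect safety in Section 5.3. For $\mathrm{TV}_m\ge1/2$, it gives $\log_2|G|\ge\frac2{M+1}\log_2(1/\eta)-O(1)$. ∎

## Appendix F. Analysis for Corollary 6.1

**Proof.** The walk $0,\ n+1,\ 1,\ n+2,\ \dots,\ r-1,\ n+r$ stays in $\{0,\dots,n+r\}$. It has $r$ steps of length $n+1$ and $r-1$ steps of length $n$. Erase any loops and apply (4) to obtain the inequality. The same walk shows that $\mathrm{cl}(\{n,n+1\})$ contains every $m\ge n$.

Conversely, let $n\ge2$ and $S\subseteq\{n,n+1,\dots\}$. If $n\notin S$, then $\mathcal G_n(S)$ has no edges. If $n+1\notin S$, the only possible edges of $\mathcal G_{n+1}(S)$ are $\{0,n\}$ and $\{1,n+1\}$. These edges are disjoint, so they do not connect $0$ to $n+1$. ∎
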